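# Computing the Oracle Estimator in Ultra High Dimensions with Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Liao showed that a penalized GMM criterion has a local minimizer with the oracle property when the unimportant covariates of a sparse regression are endogenous. Their theorem does not say how to find this minimizer, and exhaustive search visits about $p^s$ supports. We give an algorithm whose output has the oracle property. Suppose that there are $s$ important covariates and at most $k$ irregular ones, of unknown identity and arbitrary distribution. The algorithm tests at most $C^{\min(s,k)}\binom{s+k}{s}$ candidates, a number that is free of $p$ and optimal up to the first factor. Under an over-identification condition, it recovers the support and attains the rate $\sqrt{s/n}$ in linear and nonlinear models with $s\log p=o(n)$. For well conditioned designs with signals bounded away from zero, it runs in polynomial time under any pattern of endogeneity. Unless Clique has a randomized fixed-parameter algorithm, this conclusion cannot be extended to signals that tend to zero, however slowly.

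**Keywords:** Endogenous variable, GMM, Oracle property, Sparsity recovery, Hard thresholding, Parameterized complexity

**JEL Classification Numbers:** C52, C55, C63

## 1 Introduction

Large data sets offer many more candidate regressors than observations, and there is little reason for all of them to be exogenous. Consider the model
$$E[g(y,\mathbf x^T\beta_0)\mid \mathbf x_S]=0. \tag{1.1}$$
Here $g$ is a known residual function, and the support $S$ of $\beta_0\in\mathbb R^p$ has at most $s$ elements. The dimension $p$ may grow exponentially in a power of the sample size $n$. The covariates outside $S$ may depend on the error in any way.

**Example 1.1** (Household surveys). Next to the determinants of the wage, a survey records a few of its consequences, such as rent and consumption. These have zero structural coefficients but are strongly correlated with the error.

**Example 1.2** (Gene expression). An unrecorded batch effect enters the outcome and, weakly, thousands of expression levels. Nearly every unimportant covariate is then endogenous.

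Let $d$ be half the smallest nonzero $|\beta_{0j}|$. The main theorem of Fan and Liao (2011, Theorem 3.1) assumes $s^3\log s=o(n)$ and $d\succ s/\sqrt n$. It shows that a penalized GMM criterion has a local minimizer with support $S$ and error $O_p(\sqrt{s\log s/n})$, apart from the bias due to the penalty. Fan and Liao (2014) add a second set of instruments and show that, under over-identification, such a minimizer is nearly global.

Can this minimizer be found? In the linear model, the GMM loss of the 2011 paper vanishes at the least squares fit on every support. With the SCAD penalty, each such fit whose coefficients lie in the flat part of the penalty is a local minimizer. Additional instruments can recognize the right support once it is proposed, but there are $\binom ps$ supports to propose.

We show that far fewer proposals suffice. We allow up to $k$ unimportant covariates, called *irregular*, on which no tail, eigenvalue or exogeneity condition is placed. The other unimportant covariates may be weakly endogenous. The case $k=0$ covers exogenous regression, and $k=p-s$ leaves all unimportant covariates arbitrary, as in Fan and Liao (2011). Put
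$$r=\min(s,k),\qquad B=\binom{s+k}{s}.$$
Our algorithm lists at most $C^rB$ candidates, tests them, and returns an estimator with the oracle property and error $O_p(\sqrt{s/n})$. For $p\ge n$, the results compare as follows.

| | Fan and Liao (2011) | Fan and Liao (2014) | Theorem 3.1 below |
|---|---|---|---|
| Estimator | some local minimizer | some nearly global minimizer | output of an algorithm |
| Cost | no bound | no bound | $C^rB\,p\,n^{O(1)}$ |
| Sparsity | $s^3\log s\prec n$ | $s^3\log p\prec n$ | $s\log p\prec n$ |
| Signal | $d\succ s/\sqrt n$ | $d\succ s\sqrt{\log p/n}$ | $d\succ(1+s/\sqrt n)\sqrt{\log p/n}$ |

For $s=O(\sqrt n)$, our signal condition has the order that is necessary even without endogeneity (Wainwright (2009)). In a well conditioned design one can always take $k=O(d^{-2})$, so the algorithm is polynomial when $d$ is bounded away from zero. We also prove lower bounds for the length of the list and for the range of polynomial time.

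Our assumptions are not nested in those of Fan and Liao (2011). To reach a global conclusion, we use sub-Gaussian tails for the regular covariates, monotonicity of their population moments, and a quantitative identification condition.

Regularized GMM and empirical likelihood have been developed further by Belloni et al. (2018), Caner and Kock (2018), Chang, Tang and Wu (2018), and Chang, Shi and Zhang (2021). These methods start from identifying moment conditions that are known to be valid, whereas in (1.1) the valid conditions depend on the unknown $S$. The closest computational results concern data from several environments. There, Fan et al. (2024) remove endogenous variables by exhaustive search, and Zhang, Mazumder and Taeb (2026) use mixed-integer programming. Gu et al. (2025) prove that this problem is NP-hard even when it is identified, and give a tractable method under additional low-dimensional structure. We know of no earlier running time guarantee of our kind for (1.1).

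Several of our tools are borrowed. Iterative hard thresholding was analyzed by Blumensath and Davies (2009), and by Jain, Tewari and Kar (2014) for general condition numbers. Ndaoud (2020) uses geometrically decreasing thresholds. Branching over supports appears in Kwon, Wang and Shim (2014) and Iakovidis and Pensia (2026). Counting sets through the answers to a short sequence of adaptive questions goes back to Kleitman and Winston (1982). Our test adapts the median-of-means analysis of Lugosi and Mendelson (2019). The new step is Theorem 2.1: the whole thresholding path meets only $O(s)$ regular covariates, whichever of the unimportant regular ones are barred from it. This lets us branch on either the important or the irregular covariates, whichever are fewer.

Section 2 studies the search for a general estimating function. Section 3 derives the oracle property and specializes it to the linear model. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

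We write $\|\cdot\|$ for the Euclidean or operator norm, $|\beta|_0$ for the number of nonzero components of $\beta$, and $\beta_T$ for its subvector on $T$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:E\exp(X^2/t^2)\le2\}$. Both $a_n\prec b_n$ and $b_n\succ a_n$ mean $a_n=o(b_n)$, and w.p.a.1 stands for "with probability approaching one". The model and the quantities $p,s,k,d,R,\gamma$ may depend on $n$.

## 2 Thresholded Search

### 2.1 The iteration

This section is deterministic. Let $\Psi_n:\mathbb R^p\to\mathbb R^p$ be an estimating function. Fix $\eta>0$, $\delta\in(0,1/8]$ and $R\ge d>0$, and define
$$L=\lceil 8\delta^{-5}\rceil s,\qquad h_t=\max\{(1-\delta)^tR,\ \delta d\},$$
$$\Theta=\{\beta:\ 1\le|\beta|_0\le s,\ \|\beta\|\le R,\ |\beta_j|\ge d\text{ whenever }\beta_j\ne0\}.$$
Let $\Pi$ be the Euclidean projection on the ball $\{\|\beta\|\le R\}$. For $U\subset\{1,\dots,p\}$, the *run on $U$* starts at $\beta^0=0$ and iterates
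$$b^t=\beta^t+\eta\Psi_n(\beta^t),\qquad \beta^{t+1}=\Pi\Big(\big(b^t_j\,I(j\in U,\ |b_j^t|\ge h_t)\big)_{j\le p}\Big). \tag{2.1}$$
An index $j$ is *flagged* at step $t$ if $|b^t_j|\ge h_t$, whether or not $j\in U$.

Let $S$ and $D$ be disjoint sets with $1\le|S|\le s$ and $|D|\le k$. Call a set $T$ *admissible* if $S\subset T\subset D^c$ and $|T|\le3L$.

**Assumption 2.1.** *There are a number $\xi\in(0,\delta^2d/4]$ and a vector $\theta$ with support $S$, $\|\theta\|\le R$ and $\min_{j\in S}|\theta_j|\ge3d/2$, such that:*

*(i) for every admissible $T$ and every $\beta$ supported in $T$ with $\|\beta\|\le R$,*
$$\|[\beta-\theta+\eta\Psi_n(\beta)-\eta\Psi_n(\theta)]_T\|\le(1-3\delta)\|\beta-\theta\|+\xi;$$

*(ii) $\eta\|\Psi_n(\theta)_S\|\le\xi$;*

*(iii) $\eta|\Psi_n(\theta)_j|\le\delta^2d$ for all $j\notin S\cup D$.*

Condition (i) is a restricted contraction. Since $\delta$ may be small, it allows any fixed condition number. Conditions (ii) and (iii) say that $\theta$ nearly solves the equations outside $D$. Nothing is required of the equations in $D$.

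### 2.2 Sparsity recovery

**Theorem 2.1** (Short paths). *Under Assumption 2.1, the run on any $U$ with $S\subset U\subset D^c$ has the following properties.*

*(i) At most $L$ indices outside $S\cup D$ are ever flagged.*

*(ii) If $t\ge\delta^{-1}\log(R\sqrt L/\xi)+2$, then $\beta^t\in\Theta$, its support is $S$, and $\|\beta^t-\theta\|\le3\xi/\delta$.*

We do not know a suitable $U$. However, a run needs to know whether $j\in U$ only when $j$ is flagged, so we can guess these answers.

Let $N=s+k+L$. A string in $\{0,1\}^N$ drives (2.1) as follows. When an index is flagged for the first time, read the next bit. Admit the index to $U$ if the bit is 1, and bar it permanently if the bit is 0. Indices flagged at the same step are treated in increasing order, and the run is abandoned if it needs more than $N$ bits.

If $s\le k$, use all strings with at most $s$ ones. If $k<s$, use all strings with at most $k$ zeros. Stop each run after $t^*$ steps, and let $\mathcal L$ be the set of final iterates that lie in $\Theta$.

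**Theorem 2.2** (Short list). *The number of strings is at most $C_\delta^rB$, where $C_\delta=e(1+\lceil8\delta^{-5}\rceil)$. If Assumption 2.1 holds and $t^*\ge\delta^{-1}\log(R\sqrt L/\xi)+2$, then $\mathcal L$ contains a vector $\beta^*$ with support $S$ and $\|\beta^*-\theta\|\le3\xi/\delta$.*

## 3 GMM with Endogenous Covariates

### 3.1 Oracle property

Let $g$ be real valued and write $\epsilon=g(y,\mathbf x^T\beta_0)$. Attach an instrument $v_j$ to each covariate $x_j$, and define
$$\Psi_n(\beta)=\frac1n\sum_{i=1}^ng(y_i,\mathbf x_i^T\beta)\mathbf v_i,\qquad \Psi(\beta)=E[g(y,\mathbf x^T\beta)\mathbf v].$$
In model (1.1) we take $\mathbf v=\mathbf x$. Other choices allow endogenous important covariates, as in Section 6.1 of Fan and Liao (2011). Only the coordinates of $\Psi$ outside $D$ are used. Fix constants $0<\kappa\le1\le K$, and set
$$\eta=\kappa/K^6,\qquad\delta=\kappa^2/(8K^6),\qquad c_0=\delta^2/2 .$$

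**Assumption 3.1.** *(i) The observations are i.i.d., $E\epsilon\mathbf v_S=0$ and $\|\epsilon\|_{\psi_2}\le K$.*

*(ii) $1\le|S|\le s$, $\min_{j\in S}|\beta_{0j}|\ge2d$ and $\|\beta_0\|+1\le R\le n^K$.*

*(iii) The first two derivatives of $g(y,t)$ in $t$ are bounded by $K$ in absolute value.*

**Assumption 3.2.** *There is an unknown set $D\subset S^c$ with $|D|\le k$ such that, for every admissible $T$:*

*(i) $\|u^T\mathbf x_T\|_{\psi_2}\le K$ and $\|u^T\mathbf v_T\|_{\psi_2}\le K$ for all unit vectors $u$;*

*(ii) $(\beta-\beta')_T^T[\Psi(\beta')-\Psi(\beta)]_T\ge\kappa\|\beta-\beta'\|^2$ for all $\beta,\beta'$ supported in $T$ with norm at most $R$;*

*(iii) $|E\epsilon v_j|\le c_0d$ for all $j\in T$.*

The set $D$ consists of the irregular covariates. In the linear model with $\mathbf v=\mathbf x$, Condition (ii) reads $\lambda_{\min}(E\mathbf x_T\mathbf x_T^T)\ge\kappa$.

Now let $g(y,t)=y-\mu(t)$ with $\mu'$ positive and continuous, as in the logit and probit models, and let $R$ be bounded. Condition (ii) then follows from (i) and $\lambda_{\min}(E\mathbf x_T\mathbf x_T^T)\ge\kappa_0>0$. Indeed, by the Cauchy–Schwarz inequality there is a constant $M$ such that the event $\{|\mathbf x^T\beta|\le M,\ |\mathbf x^T\beta'|\le M\}$ carries at least half of $E[\mathbf x^T(\beta-\beta')]^2$. Hence any $\kappa\le\frac{\kappa_0}2\min_{|t|\le M}\mu'(t)$ works.

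For identification, attach to each set $T$ with $|T|\le s$ a vector $\mathbf z_T$ of at most $Ks$ instruments. For standardized covariates, the choice of Fan and Liao (2014) becomes, after centering,
$$\mathbf z_T=(x_j,\ x_j^2-1)_{j\in T}. \tag{3.1}$$
For $\beta$ with support $T$, put $Z(\beta)=g(y,\mathbf x^T\beta)\mathbf z_T$. Call $\beta\in\Theta$ a *rival* if its support meets $D$ and $P(|g(y,\mathbf x^T\beta)|\le4K)\ge1/2$.

**Assumption 3.3.** *(i) $E\epsilon\mathbf z_S=0$, and $E(u^T\mathbf z_S)^4\le K^4$ for all unit vectors $u$.*

*(ii) There is $\gamma\in(0,1]$ such that every rival $\beta$ has a unit vector $u$ for which $u^TZ(\beta)$ is square integrable and*
$$E\,u^TZ(\beta)\ge\gamma\max\{1,\ \mathrm{sd}(u^TZ(\beta))\}.$$

Condition (ii) is empty when $D=\emptyset$. Condition (3.8) of Fan and Liao (2014) asks the moments to fail at every nonzero vector away from $\beta_0$. We ask this only of vectors that fit reasonably well and use an irregular covariate. The restriction to such supports parallels the identification condition of Fan et al. (2024).

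Take $n$ even, $t^*=\lceil\delta^{-1}\log(nR\sqrt L)\rceil+2$, and an integer $J$. The estimator is computed in three steps.

**Step 1 (list).** Construct $\mathcal L$ from the first half of the sample.

**Step 2 (test).** Take $J$ disjoint blocks of size $\nu=\lfloor n/(2J)\rfloor$ from the second half. For $\beta\in\mathcal L$, let $\bar Z_1,\dots,\bar Z_J$ be the block averages of $Z(\beta)$, and define
$$G(\beta)=\max_{\|u\|=1}\frac1J\sum_{l=1}^J|u^T\bar Z_l|.$$
Compute a number $\hat G(\beta)\in[G(\beta),2G(\beta)]$. Accept $\beta$ if $\hat G(\beta)<\gamma/4$ and at least three quarters of its residuals on the second half lie in $[-4K,4K]$. Let $\hat U$ be the union of the supports of the accepted vectors.

**Step 3 (refit).** Using the full sample, let $\hat S$ be the support after $t^*$ steps of the run on $\hat U$. Let $\hat\beta$ be the result of $t^*$ steps of the run on $\hat S$.

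Running times count arithmetic operations and evaluations of $g$ and of the instruments. Let $\ell_n=\log(n+|D^c|)$, which is at most $\log(n+p)$. Let $A_T=E[g'(y,\mathbf x^T\beta_0)\mathbf v_T\mathbf x_S^T]$, where $g'=\partial g/\partial t$.

**Theorem 3.1** (Oracle property). *Suppose that Assumptions 3.1 and 3.2 hold, and that*
$$s\ell_n\prec n,\qquad d\succ\Big(1+\frac s{\sqrt n}\Big)\sqrt{\frac{\ell_n}n}. \tag{3.2}$$

*(i) The list has at most $C_\delta^rB$ elements and contains a vector with support $S$ w.p.a.1. The three steps take time $C_\delta^rB\,(np\log n+n^{O(1)})$, up to a constant factor.*

*(ii) Suppose also that Assumption 3.3 holds and that*
$$s+\log B\prec J\prec n\gamma^2. \tag{3.3}$$
*Then $\hat\beta$ has support $S$ w.p.a.1, $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$, and*
$$\Big\|\hat\beta_S-\beta_{0S}+A_S^{-1}\frac1n\sum_{i=1}^n\epsilon_i\mathbf v_{iS}\Big\|=O_p\Big(\frac{s\sqrt{\log n}}n\Big). \tag{3.4}$$

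A suitable $J$ exists whenever $\gamma\succ\sqrt{(s+\log B)/n}$. The identification margin may therefore tend to zero, and for given $s$ and $k$ its required size does not involve $p$.

**Theorem 3.2** (Asymptotic normality). *Let $V=E\epsilon^2\mathbf v_S\mathbf v_S^T$. Under the conditions of Theorem 3.1(ii), suppose that $\lambda_{\min}(V)$ is bounded away from zero and $s^2\log n\prec n$. Then, for any deterministic unit vectors $u$,*
$$\sqrt n\,u^TV^{-1/2}A_S(\hat\beta_S-\beta_{0S})\to^dN(0,1).$$

This is the limit in Theorem 3.2 of Fan and Liao (2011), which requires $s^3\log s\prec n$. When the support is known, growth conditions like ours are familiar from He and Shao (2000).

The next result shows that a small $k$ need not be assumed when the design is well conditioned.

**Corollary 3.1** (Arbitrary endogeneity). *Suppose that Assumption 3.1 holds, that Assumption 3.2(i) holds for $T=\{1,\dots,p\}$, and that Assumption 3.2(ii) holds for all $T\supset S$ with $|T|\le3L$. Then Assumption 3.2 holds with*
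$$D=\{j:|E\epsilon v_j|>c_0d\},\qquad k=\lfloor K^4/(c_0d)^2\rfloor.$$
*The running time in Theorem 3.1 is then at most*
$$p\,n^{O(1)}\exp\Big\{C\min\Big(\frac{\log 2s}{d^2},\ \frac{\sqrt s}d\Big)\Big\}.$$
*If $d$ is bounded away from zero, the time is $p\,n^{O(1)}$, and (3.2)–(3.3) can be met whenever $s\log(n+p)\prec n$ and $s\prec n\gamma^2$.*

In ultra high dimensions, much weaker signals are also affordable. The time is $p^{1+o(1)}n^{O(1)}$ as soon as $d\succ\sqrt{\log(2s)/\log p}$.

### 3.2 Simple linear model: an example

Let $y=\mathbf x^T\beta_0+\epsilon$ and $\mathbf v=\mathbf x$, and use the instruments (3.1). We first verify identification in a model where every unimportant covariate may be endogenous.

**Example 3.1.** Let $\mathbf x=\mathbf w+\lambda\epsilon$, where $\mathbf w\sim N(0,I_p)$ is independent of $\epsilon$, $\lambda_S=0$ and $\|\lambda\|\le1$. Let $\epsilon$ have a fixed sub-Gaussian law with mean 0, variance 1 and $E\epsilon^3\ne0$. The design conditions of Corollary 3.1 and Assumption 3.3(i) hold for large $K$.

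The residual at $\beta$ is $e=a\epsilon-\mathbf w^T(\beta-\beta_0)$, where $a=1-\lambda^T\beta$. For a rival, the bound on the normal density gives $\|\beta-\beta_0\|\le7K$. Hence $\mathrm{sd}(u^TZ(\beta))$ is bounded. Let $T$ be the support of the rival, and take $j\in T\cap D$. Then
$$E[e(x_j^2-1)]=a\lambda_j^2E\epsilon^3,\qquad-\lambda_T^TE[e\,\mathbf x_T]=1-a-a\|\lambda_T\|^2.$$
If $a>1/4$, the first quantity is at least $\lambda_j^2|E\epsilon^3|/4$ in absolute value. Otherwise the second is at least $1/2$. So Assumption 3.3(ii) holds with $\gamma=c\min_{j\in D}\lambda_j^2\ge c\,c_0^2d^2$.

The condition of Fan and Liao (2014) fails here when $|S|\ge2$, because the restriction of $\beta_0$ to any subset of $S$ satisfies its own moment conditions. □

If all unimportant covariates load strongly on the error, as in the first simulation design of Fan and Liao (2011), the largest eigenvalue diverges and $k=p-s$. The usual restricted eigenvalue condition still gives polynomial time.

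Let $\tilde\beta$ minimize $\|\beta\|_1$ among the vectors whose root mean squared residual on the first half is at most $2K$. This is the estimator of Candès, Romberg and Tao (2006). Put $\tilde S=\{j:|\tilde\beta_j|\ge d\}$. In Step 1, form $\mathcal L$ instead from the runs on all $U$ with $|U\triangle\tilde S|\le16K^4/d^2$.

**Corollary 3.2** (Pervasive endogeneity). *Suppose that, w.p.a.1,*
$$\|\Delta\|^2\le\frac{2K^2}n\sum_{i\le n/2}(\mathbf x_i^T\Delta)^2\quad\text{whenever }\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1.$$
*Then Theorem 3.1 holds for the modified algorithm and any $k$, with both $C_\delta^rB$ and $B$ replaced by $(p+1)^{16K^4/d^2}$, at the additional cost of one convex program.*

## 4 Necessary Conditions

The first result shows that the length of the list cannot be reduced by more than a factor $2C_\delta^r$.

**Theorem 4.1** (List length). *Let $k\ge1$, $s\le n$, $s+k\le p$ and $kd^2\le1$, and let $\kappa=1$ and $K$ be a large absolute constant. Suppose that a procedure returns a list of supports that contains $S$ with probability at least $1/2$ in every linear model satisfying (1.1) and Assumptions 3.1 and 3.2. Then its expected length is at least $B/2$ in one of these models.*

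Thus the optimal length has the exact order $\max(s,k)^r$ for fixed $r$. It equals $B^{1+o(1)}$ whenever $\max(s,k)/r\to\infty$. The proof also shows that some identification condition is needed in Theorem 3.1(ii).

The second result concerns all algorithms and identified models. Fix $\alpha\in(0,1)$. Let the integers $s,k,p$ and the rational number $d$ be functions of $n$, computable in time polynomial in $n$, with
$$s\le n,\qquad s+k\le p\le n^{O(1)},\qquad kd^2\le1,\qquad\max(s,k)\ge n^\alpha.$$
Let $\mathcal P_n$ be the class of linear models with $E(\epsilon\mid\mathbf x_S)=0$ and $E\mathbf x\mathbf x^T=I_p$ that satisfy:

- the hypotheses of Corollary 3.1, with $\mathbf v=\mathbf x$, $\kappa=1$, $R=3n$ and $K$ a large absolute constant;
- the bound $|D|\le k$, for the set $D$ of that corollary;
- Assumption 3.3, with the instruments (3.1) and $\gamma=dn^{-\alpha}$.

**Theorem 4.2** (Computational barrier). *Let $\min(s,k)$ be nondecreasing and unbounded in $n$. Suppose that a randomized polynomial time algorithm recovers $S$ with probability at least $2/3$ throughout $\mathcal P_n$, for all large $n$. Then a randomized algorithm decides whether a graph on $N$ vertices has a clique of size $m$ in time $F(m)N^{O(1)}$, for a computable function $F$. If moreover $\min(s,k)\ge n^\alpha$, then $\mathrm{NP}=\mathrm{RP}$.*

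Clique is W[1]-complete, and no such algorithm is believed to exist (Downey and Fellows (1999)). We do not use the exponential time hypothesis, a refutation of which has been announced (see the references in Molter (2026)).

For illustration, take $\alpha=1/4$, $s=\lceil n^{1/4}\rceil$, $p=n^2$ and $k=\lfloor d^{-2}\rfloor$, with $d$ nonincreasing and $1/\log n\le d\le1$. The conditions on $s$ and $d$ in all three columns of the table hold, and (3.3) can be met. Barring the algorithm for Clique, the support can be recovered in polynomial time **if and only if $d$ is bounded away from zero**.

## 5 Conclusion

The oracle estimator can be computed under endogeneity at a cost governed by $\binom{s+k}s$ instead of $\binom ps$. In well conditioned designs, $k$ is controlled by the signal strength alone. This yields a polynomial time method for nearly linear sparsity, and a matching boundary for polynomial time when $p$ is polynomial in $n$.

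Some questions remain. Theorem 4.1 determines the exponent of the list length, but we have not proved that every algorithm needs time $B^{\Omega(1)}$. The hard instances of Theorem 4.2 have a polynomially small identification margin. Finally, the procedure takes the bounds $s,k,d,R,\gamma,\kappa,K$ as inputs, and we have not optimized its constants, which are large.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Put $h=\delta d$, so that $2\xi/\delta\le h/2$. Define
$$a_t=\Big(\sum_{j\in S}\theta_j^2\,I(|\theta_j|<h_t/\delta)\Big)^{1/2},\qquad u_0=R,\qquad u_{t+1}=(1-2\delta)u_t+a_t.$$

**Lemma A.1.** $\sum_{t\ge0}(u_t/h_t)^2\le L/4$.

*Proof.* Fix $j\in S$. If $h_t>\delta|\theta_j|$, then $h_t>h$, so $h_t=(1-\delta)^tR$. Summing a geometric series over these $t$ gives
$$\sum_{t:\,h_t>\delta|\theta_j|}\frac{\theta_j^2}{h_t^2}\le\frac{\delta^{-2}}{1-(1-\delta)^2}\le\delta^{-3}.$$
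Hence $\sum_t(a_t/h_t)^2\le s\delta^{-3}$.

Let $q_t=u_t/h_t$, so that $q_0=1$. Since $h_{t+1}\ge(1-\delta)h_t$, we have $q_{t+1}\le(1-\delta)q_t+\frac87a_t/h_t$. Young's convolution inequality gives
$$\sum_tq_t^2\le\delta^{-2}\Big(1+\frac{64}{49}s\delta^{-3}\Big)\le2s\delta^{-5}\le L/4.$$
Q.E.D.

Let $e_t=\|\beta^t-\theta\|$. Let $F_t$ be the set of indices outside $S\cup D$ flagged at step $t$, with $F_{-1}=\emptyset$. As $U\subset D^c$, the support of $\beta^t$ lies in $S\cup F_{t-1}$. We prove by induction that
$$|F_{t-1}|\le L,\qquad e_t\le u_t+2\xi/\delta. \tag{A.1}$$
This is clear for $t=0$. Assume it for some $t$.

Define $\omega_j=b_j^t-\theta_j$ for $j\in S$, and $\omega_j=b_j^t-\eta\Psi_n(\theta)_j$ for $j\notin S$. For any admissible $T\supset S\cup F_{t-1}$, Assumption 2.1(i) and (ii) give $\|\omega_T\|\le(1-3\delta)e_t+2\xi$. Therefore
$$\frac{\|\omega_T\|}{1-\delta}\le(1-2\delta)e_t+3\xi\le(1-2\delta)u_t+\frac{2\xi}\delta-\xi. \tag{A.2}$$
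For $j\in F_t$, Assumption 2.1(iii) gives $\eta|\Psi_n(\theta)_j|\le\delta h\le\delta|b_j^t|$. Hence
$$h_t\le|b_j^t|\le|\omega_j|/(1-\delta),\qquad j\in F_t. \tag{A.3}$$

*The number of flags.* Take any $F\subset F_t$ with $1\le|F|\le L+1$. The set $S\cup F_{t-1}\cup F$ has at most $s+2L+1\le3L$ elements, so it is admissible. By (A.2) and (A.3), $\sqrt{|F|}\,h_t\le u_t+h_t/2$. Since $|F|\ge1$, this implies $|F|\le4(u_t/h_t)^2$, which is at most $L$ by Lemma A.1. Thus $F_t$ has no subset of size $L+1$, and
$$|F_t|\le4(u_t/h_t)^2\le L. \tag{A.4}$$

*The error.* Let $\tilde b$ be the thresholded vector in (2.1) before projection. It vanishes outside $S\cup F_t$. There are three cases for its other coordinates.

- If $j\in F_t$, then $|\tilde b_j|\le|\omega_j|/(1-\delta)$ by (A.3).
- If $j\in S$ is flagged, then $\tilde b_j-\theta_j=\omega_j$, because $S\subset U$.
- If $j\in S$ is not flagged, then $|\tilde b_j-\theta_j|=|\theta_j|\le|\omega_j|+h_t$. So either $|\theta_j|<h_t/\delta$ or $|\theta_j|\le|\omega_j|/(1-\delta)$.

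Projection does not increase the distance to $\theta$. With $T=S\cup F_{t-1}\cup F_t$, inequality (A.2) yields
$$e_{t+1}\le\frac{\|\omega_T\|}{1-\delta}+a_t\le u_{t+1}+\frac{2\xi}\delta-\xi.$$
This completes the induction. The spare $\xi$ shows that each iterate may also be rounded toward zero with total error at most $\xi$, so exact arithmetic is not essential.

Summing (A.4) over $t$ and applying Lemma A.1 proves (i).

For (ii), let $t_1=\lceil\delta^{-1}\log(R/h)\rceil$. For $t\ge t_1$ we have $h_t=h$ and $a_t=0$. By Lemma A.1, $u_t\le e^{-\delta(t-t_1)}h\sqrt L$ for these $t$. So for $t$ as in (ii), both $u_{t-1}$ and $u_t$ are at most $\xi$. Then (A.4) gives $F_{t-1}=\emptyset$, and (A.1) gives $e_t\le3\xi/\delta<d/2$. Hence $\beta^t$ vanishes outside $S$, and $|\beta_j^t|\ge d$ on $S$. Q.E.D.

### A.2 Proof of Theorem 2.2

If $r=0$, there is one string. Otherwise, since $eN\le C_\delta(s+k)$, the number of strings is
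$$\sum_{i\le r}\binom Ni\le\Big(\frac{eN}r\Big)^r\le C_\delta^r\Big(\frac{s+k}r\Big)^r\le C_\delta^rB.$$

Let $U=S$ if $s\le k$, and $U=D^c$ otherwise. By Theorem 2.1(i), the run on $U$ flags at most $s+k+L=N$ distinct indices. Record $I(j\in U)$ for these indices in the order in which they are first flagged. In the first case the record has at most $s$ ones, and we pad it with zeros. In the second it has at most $k$ zeros, and we pad it with ones. The resulting string is among those used, and it reproduces the run on $U$. Theorem 2.1(ii) completes the proof. Q.E.D.

## B Proofs for Section 3

Here $C$ and $c$ are positive constants that depend only on $K$ and $\kappa$ and may change from line to line. We use the following facts (Vershynin (2018), Chapters 2 and 4).

- (Bernstein's inequality.) If $\|X\|_{\psi_2}\|Y\|_{\psi_2}\le\sigma$ and $0<t\le1$, the average of $n$ independent copies of $XY$ differs from its mean by more than $t\sigma$ with probability at most $2e^{-cnt^2}$.
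- A ball or sphere of radius $\rho$ in $\mathbb R^q$ has a $t\rho$-net of size at most $(3/t)^q$, for $0<t\le1$.
- The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on a $1/4$-net of the unit sphere.

### B.1 Preliminary results

The first two lemmas assume only Assumptions 3.1 and 3.2 and (3.2). They apply equally to the first half of the sample. Define
$$W_n(\beta)=\Psi_n(\beta)-\Psi_n(\beta_0)-\Psi(\beta)+\Psi(\beta_0),\qquad\varepsilon_n=C_1\sqrt{s\ell_n/n}.$$

**Lemma B.1.** *If $C_1\ge1$ is a large enough constant, then w.p.a.1,*
$$\|W_n(\beta)_T\|\le\varepsilon_n(\|\beta-\beta_0\|+n^{-1/2})$$
*for all admissible $T$ and all $\beta$ supported in $T$ with $\|\beta\|\le R$.*

*Proof.* There are at most $e^{3L\ell_n}$ admissible sets. Apply Bernstein's inequality on a $1/4$-net for each of them. With probability at least $1-e^{Cs\ell_n-cn}\to1$, the sample second moment matrices of all $\mathbf x_T$ and $\mathbf v_T$ have norm at most $C$. On this event, the Cauchy–Schwarz inequality shows that $\beta\mapsto W_n(\beta)_T$ is $C$-Lipschitz on the vectors supported in $T$.

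Consider the radii $\rho=2^in^{-1/2}$ for $0\le i\le\lceil\log_2(2R\sqrt n)\rceil$. For each $T$ and $\rho$, take a $(\rho/n)$-net of the ball of radius $\rho$ around $\beta_0$ in $\mathbb R^T$, and a $1/4$-net of the unit sphere. Altogether there are at most $e^{Cs\ell_n}$ choices of $T$, $\rho$, a net point $\beta$ and a net direction $u$.

For each choice, $g(y,\mathbf x^T\beta)-\epsilon$ has sub-Gaussian norm at most $K^2\rho$. As $\varepsilon_n\to0$, Bernstein's inequality gives
$$P\big(|u^TW_n(\beta)_T|>\varepsilon_n\rho/8\big)\le2e^{-cn\varepsilon_n^2}.$$
For large $C_1$, the sum of these probabilities tends to zero. So w.p.a.1, $\|W_n(\beta)_T\|\le\varepsilon_n\rho/4+C\rho/n\le\varepsilon_n\rho/2$ throughout each ball. The smallest radius with $\rho\ge\|\beta-\beta_0\|$ satisfies $\rho\le2\|\beta-\beta_0\|+n^{-1/2}$, which gives the claim. Q.E.D.

For admissible $T$ we have $\|A_T\|\le K^3$. For $\Delta$ supported in $S$, Taylor's theorem and the sub-Gaussian moment bounds give
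$$\|[\Psi(\beta_0+\Delta)-\Psi(\beta_0)]_T-A_T\Delta_S\|\le C\|\Delta\|^2. \tag{B.1}$$
Letting $\Delta\to0$ in Assumption 3.2(ii) yields $-u^TA_Su\ge\kappa\|u\|^2$. Hence $\|A_S^{-1}\|\le1/\kappa$. Define the linearized oracle $\theta$ by
$$\theta_S=\beta_{0S}-A_S^{-1}\Psi_n(\beta_0)_S,\qquad\theta_{S^c}=0.$$

**Lemma B.2.** *We have $\|\theta-\beta_0\|=O_p(\sqrt{s/n})$. W.p.a.1, Assumption 2.1 holds with this $\theta$ and a random $\xi\ge1/n$ satisfying $\xi=O_p(s\sqrt{\ell_n}/n)$.*

*Proof.* The first claim follows from $E\|\Psi_n(\beta_0)_S\|^2\le Cs/n$.

For $j\notin D$, consider
$$\theta_j-\beta_{0j},\qquad A_{\{j\}}(\theta-\beta_0)_S,\qquad\Psi_n(\beta_0)_j-E\epsilon v_j.$$
Each is a centered average of products of two variables with bounded sub-Gaussian norms. By Bernstein's inequality, all three are $O_p(\sqrt{\ell_n/n})=o_p(d)$, uniformly in $j\notin D$. In particular, $\min_{j\in S}|\theta_j|\ge3d/2$ w.p.a.1. The first claim gives $\|\theta\|\le R$ w.p.a.1.

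With $C$ as in (B.1), put
$$\zeta=\varepsilon_n(\|\theta-\beta_0\|+n^{-1/2})+C\|\theta-\beta_0\|^2,\qquad\xi=2\zeta.$$
Then $\xi\ge1/n$, and $\xi=O_p(s\sqrt{\ell_n}/n)=o_p(d)$. By Lemma B.1 and (B.1), w.p.a.1,
$$\|\Psi_n(\theta)_T-\Psi_n(\beta_0)_T-A_T(\theta-\beta_0)_S\|\le\zeta$$
for all admissible $T$. Taking $T=S$ gives $\|\Psi_n(\theta)_S\|\le\zeta$. Taking $T=S\cup\{j\}$ gives $|\Psi_n(\theta)_j|\le c_0d+o_p(d)$, uniformly in $j\notin S\cup D$. Since $\eta\le1$ and $c_0=\delta^2/2$, Conditions (ii) and (iii) follow.

For Condition (i), note that $\Psi(\cdot)_T$ is $K^3$-Lipschitz on the vectors supported in $T$. By Assumption 3.2(ii),
$$\|[\beta-\theta+\eta\Psi(\beta)-\eta\Psi(\theta)]_T\|^2\le(1-2\eta\kappa+\eta^2K^6)\|\beta-\theta\|^2=(1-8\delta)\|\beta-\theta\|^2.$$
Lemma B.1 gives $\|[W_n(\beta)-W_n(\theta)]_T\|\le\varepsilon_n\|\beta-\theta\|+2\zeta$. Condition (i) follows, because $\sqrt{1-8\delta}\le1-4\delta$ and $\varepsilon_n\le\delta$ for large $n$. Q.E.D.

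**Lemma B.3.** *Assume the conditions of Theorem 3.1(ii).*

*(i) For all large $n$, any fixed $\beta\in\Theta$ whose support meets $D$ is accepted with probability at most $e^{-J/8}$.*

*(ii) Let $\beta^*$ depend only on the first half of the sample. If it has support $S$ w.p.a.1 and $\|\beta^*-\beta_0\|=O_p(\sqrt{s/n})$, then it is accepted w.p.a.1.*

*Proof.* (i) If $\beta$ is not a rival, each residual lies in $[-4K,4K]$ with probability less than $1/2$. By Hoeffding's inequality, $\beta$ is accepted with probability at most $e^{-n/16}\le e^{-J/8}$.

If $\beta$ is a rival, take $u$ from Assumption 3.3(ii) and let $\mu=Eu^TZ(\beta)\ge\gamma$. By Chebyshev's inequality and (3.3),
$$P(u^T\bar Z_l<\mu/2)\le4/(\nu\gamma^2)\le1/4$$
for large $n$. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$, at least half of the blocks have $u^T\bar Z_l\ge\gamma/2$. Then $\hat G(\beta)\ge G(\beta)\ge\gamma/4$, and $\beta$ is rejected.

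(ii) Condition on the first half. We may assume that $\beta^*$ has support $S$ and $\|\beta^*-\beta_0\|\le1/(3K)$. Then $Eg(y,\mathbf x^T\beta^*)^2\le2K^2$, so each residual lies outside $[-4K,4K]$ with probability at most $1/8$. The requirement on the residuals therefore holds w.p.a.1.

Write $Z=Z(\beta^*)$ and $Y_l=\bar Z_l-EZ$. Assumption 3.3(i) and the Cauchy–Schwarz inequality give $\|EZ\|\le K^3\|\beta^*-\beta_0\|$ and $\|\mathrm{Cov}(Z)\|\le C$. Hence $\mathrm{tr}\,\mathrm{Cov}(Z)\le Cs$. Let $\sigma_l$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give
$$E\max_{\|u\|=1}\frac1J\sum_l|u^TY_l|\le\max_{\|u\|=1}E|u^TY_1|+4E\Big\|\frac1J\sum_l\sigma_lY_l\Big\|\le\frac C{\sqrt\nu}+C\sqrt{\frac s{J\nu}}.$$
By Markov's inequality and (3.3), $G(\beta^*)=O_p(\sqrt{(J+s)/n})=o_p(\gamma)$. Q.E.D.

### B.2 Proof of Theorem 3.1

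(i) Apply Lemma B.2 to the first half of the sample. Since $\xi\ge1/n$, the number $t^*$ is large enough for Theorem 2.2. So w.p.a.1, $\mathcal L$ contains a vector $\beta^*$ with support $S$, and
$$\|\beta^*-\beta_0\|\le3\xi/\delta+\|\theta-\beta_0\|=O_p(\sqrt{s/n}).$$
Each run has $t^*=O(\log n)$ steps of cost $O(np)$.

It remains to compute $\hat G$. Let $H$ be the Gram matrix of $\bar Z_1,\dots,\bar Z_J$. Then $J^2G^2=\max_{\sigma\in\{\pm1\}^J}\sigma^TH\sigma$. Nesterov (1998) proved that, for positive semidefinite $H$, the value
$$\max\{\mathrm{tr}(HQ):\ Q\succeq0,\ Q_{ll}=1\text{ for all }l\}$$
lies between this maximum and $\pi/2$ times it. Solving this semidefinite program to constant relative accuracy gives $\hat G$ in time $n^{O(1)}$.

(ii) Given the first half, the list is fixed, and $\log|\mathcal L|\le Cs+\log B=o(J)$. By Lemma B.3 and a union bound, w.p.a.1 the vector $\beta^*$ is accepted and no accepted support meets $D$. Thus $S\subset\hat U\subset D^c$ w.p.a.1.

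Now apply Lemma B.2 to the full sample. Theorem 2.1 holds simultaneously for all $U$ between $S$ and $D^c$, so the dependence of $\hat U$ on the data is harmless. It gives $\hat S=S$ w.p.a.1.

On this event, $\hat\beta$ comes from the run on $S$. Assumption 3.2 also holds with $S^c$ in place of $D$ and $p$ in place of $k$, and the run itself does not depend on $D$ or $k$. With this choice, $\ell_n$ becomes $\log(n+|S|)=O(\log n)$, and (3.2) remains valid. Lemma B.2 and Theorem 2.1 then show that $\hat\beta$ has support $S$ w.p.a.1 and that $\|\hat\beta-\theta\|=O_p(s\sqrt{\log n}/n)$. This is (3.4). The rate follows because $s\log n\prec n$. Q.E.D.

### B.3 Proof of Theorem 3.2

By (3.4), the statistic equals
$$-n^{-1/2}\sum_{i=1}^nu^TV^{-1/2}\epsilon_i\mathbf v_{iS}+O_p\big(s\sqrt{\log n/n}\big).$$
The summands are i.i.d. with mean 0, variance 1 and uniformly bounded third absolute moments. The remainder is $o_p(1)$, so Lyapunov's theorem gives the result. Q.E.D.

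### B.4 Proof of Corollary 3.1

For any unit vector $u$, $|E\epsilon\,u^T\mathbf v|\le K^2$. Hence $\sum_j(E\epsilon v_j)^2\le K^4$, which gives $|D|\le k$. Also $D\subset S^c$, since $E\epsilon\mathbf v_S=0$.

For the running time, use $r\le k$ with $B\le(s+1)^k$, and use $r\le\sqrt{sk}$ with
$$B=\sum_i\binom si\binom ki\le\sum_i\frac{(sk)^i}{(i!)^2}\le e^{2\sqrt{sk}}.$$
If $d$ is bounded away from zero, then $k=O(1)$ and $\log B=O(\log2s)$. The second condition in (3.2) then follows from the first. Q.E.D.

### B.5 Proof of Corollary 3.2

W.p.a.1, $\beta_0$ is feasible in the definition of $\tilde\beta$. Then $\Delta=\tilde\beta-\beta_0$ satisfies $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ and $\frac2n\sum_{i\le n/2}(\mathbf x_i^T\Delta)^2\le16K^2$. Hence $\|\Delta\|^2\le16K^4$.

Each $j\in\tilde S\triangle S$ has $|\Delta_j|\ge d$, so $U=S$ is among the sets tried. There are at most $(p+1)^{16K^4/d^2}$ such sets. By Theorem 2.1, the run on $S$ supplies $\beta^*$, and the proof of Theorem 3.1 applies without further change. Q.E.D.

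## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $\mathbf x\sim N(0,I_p)$ and $y=2d\sum_{j\le s+k}x_j+e$, where $e\sim N(0,1)$ is independent of $\mathbf x$. For any $S\subset\{1,\dots,s+k\}$ of size $s$, put $\beta_{0j}=2d\,I(j\in S)$ and $D=\{1,\dots,s+k\}\setminus S$. The error is centered normal with variance $1+4kd^2\le5$, and it is independent of all covariates outside $D$. So (1.1) and Assumptions 3.1 and 3.2 hold.

These $B$ models give the data the same law. Under that law, each of the $B$ supports is listed with probability at least $1/2$. Q.E.D.

### C.2 Proof of Theorem 4.2

Constants in this proof are absolute. Let a graph on $\{1,\dots,N\}$ be given, with $3\le m\le N$.

*Step 1: a system of equations.* For each pair $\{a,b\}\subset\{1,\dots,m\}$, let $O_{ab}$ be the set of maps $o:\{a,b\}\to\{1,\dots,N\}$ such that $o(a)$ and $o(b)$ are adjacent. Let $O$ be the union of these sets, so that $|O|\le N^4/2$. Draw independent weights $w_o$ uniformly from $\{1,\dots,N^4\}$. For a positive integer $w\le N^6$, consider the following equations in $\pi\in\{0,1\}^O$, for distinct $a,b,b'$:
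$$\sum_{o\in O_{ab}}\pi_o=1,\qquad\sum_{o\in O_{ab}}o(a)\pi_o=\sum_{o\in O_{ab'}}o(a)\pi_o,\qquad\sum_{o\in O}w_o\pi_o=w. \tag{C.1}$$
The solutions of the first two families correspond to the ordered cliques of size $m$.

We use the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). It states that, for independent weights uniform on $\{1,\dots,M\}$ with $M\ge2|O|$, a nonempty family of subsets of $O$ has a unique lightest member with probability at least $1/2$. So if there is a clique, then with probability at least $1/2$ the system (C.1) has exactly one solution for some $w$.

Write (C.1) as $\Gamma_i(\pi)=0$ for $i=1,\dots,q$, where the $\Gamma_i$ are affine with integer coefficients. Counting the equations gives $q\ge2$ and $q+\binom m2\le m^3$.

*Step 2: conditions on supports.* Add indices $c_1,\dots,c_q$, with $c_{q+1}=c_1$, and put $\mathcal I=O\cup\{c_1,\dots,c_q\}$. Then $|\mathcal I|\le N^4$. For $T\subset\mathcal I$, let $\pi_o(T)=I(o\in T)$ if $s\le k$, and $\pi_o(T)=I(o\notin T)$ if $k<s$. Define
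$$\Lambda_o(T)=I(c_1\notin T),\qquad\Lambda_{c_i}(T)=I(c_{i+1}\notin T)+2\Gamma_i(\pi(T)).$$
Call a nonempty set $T$ *valid* if $\Lambda_j(T)=0$ for all $j\in T$.

A valid set contains some $c_i$. By parity it then contains $c_{i+1}$, and hence all of $c_1,\dots,c_q$. Thus $T$ is valid exactly when it contains every $c_i$ and $\pi(T)$ solves (C.1). If the solution is unique, there is a unique valid set, which we call $S$.

Add one more index $0$, and put $\mathcal I^+=\mathcal I\cup\{0\}$. Each $\Lambda_j$ is affine in the indicators $I(l\notin T)$. Assigning its constant term to the index 0, we can write
$$\Lambda_j(T)=\sum_{l\in\mathcal I^+\setminus T}M_{jl}.$$
Here the $M_{jl}$ are integers, $M_{jj}=0$ and $\sum_{j,l}|M_{jl}|\le N^C$.

Choose the least sufficiently large $n$ with $n\ge N^{\lceil C_2/\alpha\rceil}$ and $\min(s,k)\ge m^3$, where $C_2\ge4$ is fixed in Step 4. Then $|\mathcal I|\le n^\alpha\le\max(s,k)$. If $s\le k$, then $|S|=q+\binom m2$. If $k<s$, then $|\mathcal I\setminus S|=\binom m2$. In both cases $|S|\le s$ and $|\mathcal I\setminus S|\le k$. We identify $\mathcal I$ with a subset of $\{1,\dots,p\}$.

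*Step 3: the distribution.* Under $P_0$, let $x_0,x_1,\dots,x_p$ be independent, taking the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Put $\phi(t)=t^2-1$. Then
$$E_0x_j^2=1,\qquad E_0\phi(x_j)=E_0x_j\phi(x_j)=0,\qquad E_0\phi(x_j)^2=3.$$
Let $\tau$ be the largest power of $1/2$ with $12\tau\sum_{j,l}|M_{jl}|\le1$. Let $P$ have density
$$f=1+\tau\sum_{j\in\mathcal I}\phi(x_j)\sum_{l\in\mathcal I^+}M_{jl}x_l\in[1/2,\,3/2]$$
with respect to $P_0$. We observe $\mathbf x=(x_1,\dots,x_p)^T$ and $y=2d\sum_{l\in\mathcal I^+}x_l$. This law is defined for every $w$. It can be sampled by rejection in expected polynomial time, without solving (C.1).

By symmetry, independence under $P_0$, and $M_{jj}=0$, all moments of degree at most two agree under $P$ and $P_0$. In particular, $E\mathbf x\mathbf x^T=I_p$. Also $E\phi(x_j)^2=3$, since $\phi^2=2\phi+3$ on $\{-2,0,2\}$. The same expansion gives
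$$E[\phi(x_j)x_l]=3\tau M_{jl},\qquad j\in\mathcal I,\ l\in\mathcal I^+. \tag{C.2}$$
Since $f\le3/2$, Hoeffding's inequality under $P_0$ shows that $\sum_ju_jx_j$ and $\sum_ju_j\phi(x_j)$ have sub-Gaussian norms at most $C\|u\|$ under $P$.

*Step 4: membership in $\mathcal P_n$.* Suppose that (C.1) has a unique solution. Put $\beta_{0j}=2d\,I(j\in S)$, so that $\epsilon=2d\sum_{l\in\mathcal I^+\setminus S}x_l$. Then $\|\epsilon\|_{\psi_2}\le Cd\sqrt{k+1}\le C$. Moreover $E\epsilon x_j=2d\,I(j\in\mathcal I\setminus S)$, so $D=\mathcal I\setminus S$.

For any function $\psi$ of $\mathbf x_S$,
$$E[\epsilon\psi]=\tau\sum_{j\in\mathcal I}E_0\Big[\epsilon\,\psi\,\phi(x_j)\sum_lM_{jl}x_l\Big].$$
If $j\notin S$, the factor multiplying $\phi(x_j)$ is affine in $x_j$, so the expectation vanishes. If $j\in S$, integrating out the variables outside $S$ gives $2d\,\Lambda_j(S)E_0[\psi\phi(x_j)]=0$. Hence $E(\epsilon\mid\mathbf x_S)=0$.

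It remains to check Assumption 3.3(ii). Let $\beta\in\Theta$ have support $T\ne S$. Put $\bar\beta_j=2d\,I(j\in\mathcal I)$ and
$$\rho=\|E[(y-\mathbf x^T\beta)\mathbf x_T]\|=\|\bar\beta_T-\beta_T\|.$$
If $T\not\subset\mathcal I$, then $\rho\ge d$. Otherwise $T$ is not valid, so $|\Lambda_j(T)|\ge1$ for some $j\in T$. In that case
$$y-\mathbf x^T\beta=2d\sum_{l\in\mathcal I^+\setminus T}x_l+\mathbf x_T^T(\bar\beta_T-\beta_T).$$
By (C.2) and the Cauchy–Schwarz inequality,
$$|E[(y-\mathbf x^T\beta)\phi(x_j)]|\ge6d\tau-\sqrt3\,\rho.$$
In both cases $\|EZ(\beta)\|\ge\max(\rho,2d\tau)$.

The sub-Gaussian bounds give $\mathrm{sd}(u^TZ(\beta))\le C(\rho+N^2)$ for every unit vector $u$. Taking $u$ in the direction of $EZ(\beta)$, we obtain
$$\frac{Eu^TZ(\beta)}{\max\{1,\mathrm{sd}(u^TZ(\beta))\}}\ge\frac{\max(\rho,2d\tau)}{C(\rho+N^2)}\ge dN^{-C_2}\ge dn^{-\alpha}$$
for a large absolute constant $C_2$. So the model belongs to $\mathcal P_n$.

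*Step 5: the algorithm for Clique.* For each $w\le N^6$, draw $n$ observations and run the assumed algorithm for its allotted time. Check whether its output is a valid set, and answer yes if this ever happens.

If there is no clique, the answer is no. If there is one, the answer is yes with probability at least $\frac12\cdot\frac23$, which repetition amplifies. Truncating the rejection sampling turns the expected time into a worst-case bound, with an arbitrarily small loss of success probability.

Since $\min(s,k)$ is computable, nondecreasing and unbounded, we have $n\le N^{O(1)}+F_0(m)$ for a computable function $F_0$. The total time is therefore $F(m)N^{O(1)}$. If $\min(s,k)\ge n^\alpha$, then $n=N^{O(1)}$, so Clique lies in RP. Q.E.D.
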